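\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}[1][Proof]{\smallskip\noindent{\it #1.}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A variational formula for Support Vector Machines\\
under moment conditions on the features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the typical properties of Support Vector Machines trained on $P$
independent examples, for any teacher and without assuming that the features are
Gaussian, independent or concentrated. We suppose that the feature vector has
dimension $O(P)$, norm at least of order $\sqrt P$, and projections with a bounded
moment of some order $p>4$. The margin is then given asymptotically by one
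variational problem over Gaussian weight vectors. So is the generalization error, as
long as the margin stays away from zero. The statement fails for $p=4$. For soft
margins, bounds on second moments and the absence of clustering are enough. We deduce
Gardner's formula for all isotropic features in our class whose norm concentrates. We
also prove the scaling law of Buhot and Gordon for $k=o(N)$ sign gates on $N$ inputs.
\end{abstract}

\maketitle

A {\it Support Vector Machine} (SVM) sends each input through a fixed non-linear map
and separates the images by the hyperplane of largest margin~\cite{CV}. Only the map
distinguishes it from a perceptron, so a theory of these machines should say how the
margin and the generalization error depend on the map. For the perceptron the theory
exists. Gardner computed the margin for random classes~\cite{Gardner}, and Opper
{\it et al.} the generalization error with a teacher~\cite{OKKN}. For Gaussian inputs
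both replica results are now theorems~\cite{ST,Stojnic,MRSY}. The image of a
non-linear map is far from Gaussian, however, since its coordinates are many functions
of a few inputs.

Buhot and Gordon extended the replica calculation to a family of gated
maps~\cite{BG}, and Dietrich {\it et al.} to polynomial kernels~\cite{DOS}. Rigorous
work has mostly shown that particular features may be replaced by Gaussian vectors or
Gaussian mixtures~\cite{HL,MS,Dandi}. This requires a central limit theorem for the
projections of the features. For the hard margin it was carried out by Montanari
{\it et al.} for random features and for independent coordinates~\cite{MRSS}. The
other results known to us assume concentration of measure, possibly up to a random
scale~\cite{EK,Seddik}, or a specific model of the features~\cite{ML,Wen}. Yet the
features of Ref.~\cite{BG}, with a fixed number of gates, already have non-Gaussian
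projections and quadratic forms that do not concentrate. The free energy found there
contains a variance and a susceptibility that change from pattern to pattern. Malzahn
and Opper later proposed equations of this kind as an approximation for general
data~\cite{MO}.

We prove that a pattern-dependent theory is asymptotically exact under the conditions
(H1)--(H3) below, which do not involve the teacher, and we cast it as a variational
principle. The field of a given test pattern turns out to be Gaussian because of the
randomness of the training set, so nothing Gaussian is needed from the features. We
treat soft margins first and then the hard margin. Finally we solve the variational
problem for isotropic features and for the sign gates of Ref.~\cite{BG}.

The training set consists of $P$ independent copies of a pair $(\xi,\tau)$, where
$\xi$ is the input and $\tau=\pm1$ its class. The features are
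$\Phi=\Phi(\xi)\in\R^D$. The law of $(\xi,\tau)$, the map $\Phi$ and the dimension $D$
may all depend on $P$, and $P\to\infty$. We call
\[
z=\tau\,\Phi(\xi)/\sqrt P
\]
a {\it pattern}. The training patterns are $z_1,\dots,z_P$. The weight vector $w$ of
the machine minimizes
\begin{equation}
F(w)=\tfrac12|w|^2+\sum_{j=1}^P\ell(w\cdot z_j),
\label{cost}
\end{equation}
and we write $F_\ell$ for the minimum. A {\it soft margin} means a fixed convex
Lipschitz function $\ell\ge0$, such as the hinge $B(1-t)_+$. The {\it hard margin}
means $\ell=0$ on $[1,\infty)$ and $\ell=+\infty$ elsewhere. In that case the minimum
is $F_\infty=P/(2\kappa^2)$, where the margin $\kappa$ is the distance from the
hyperplane to the closest image $\Phi(\xi)$ of a training input. We set $\kappa=0$ if
the set is not separable. The generalization error is
$\epsilon_g=\Pr_z(w\cdot z\le0)$, where $z$ is a new pattern.

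The conditions on the features are the following. The constant $L$ does not depend on
$P$, and $v,v_a$ range over deterministic unit vectors.
\begin{itemize}
\item[(H1)] $\E(v\cdot\Phi)^2\le L$ and $\E|\Phi|^2\le LP$.
\item[(H2)] For every $\delta>0$,
$\ \sup_{v_1,\dots,v_P}\Pr(\max_a|v_a\cdot\Phi|>\delta\sqrt P)\to0$.
\item[(H3)] $\E|v\cdot\Phi|^p\le L$ for a fixed $p>4$, $\ D\le LP$, and
$|\Phi|^2\ge P/L$ almost surely.
\end{itemize}
Condition (H2) says that the patterns do not cluster around $P$ prototypes. By a union
bound it holds if the variables $(v\cdot\Phi)^2$ are uniformly integrable. In
particular (H3) implies (H1) and (H2), with another $L$.

We say that a pair $(W,U)$ of random vectors in $\R^D$ is {\it admissible} if $W$ is
Gaussian and independent of $z$, and
\begin{equation}
P\,\E\,UU^T\preceq\operatorname{Cov}W .
\label{adm}
\end{equation}
The vector $U$ may depend on $z$, on $W$ and on further randomness. One may think of
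$W$ as the weights before $z$ is learned and of $U$ as the displacement that $z$
causes. Equation~(\ref{adm}) asks that $P$ such displacements fit within the
fluctuations of $W$. We define
\begin{equation}
V_\ell=\inf_{(W,U)\ \text{admissible}}
\Big\{\tfrac12\E|W|^2+P\,\E\,\ell\big((W+U)\cdot z\big)\Big\},
\label{var}
\end{equation}
and call the expression in braces the cost of the pair. For the hard margin we write
$V_\infty$. It is the infimum of $\frac12\E|W|^2$ over the admissible pairs with
$(W+U)\cdot z\ge1$ almost surely.

The field $w\cdot z$ of a new pattern is probed by functions $\psi(t,z)$ that are
$1$-Lipschitz in $t$ and vanish at $t=0$. They may depend on $P$. We put
\[
\mathcal D_\psi=\E_z\,\psi(w\cdot z,z)-\E\,\psi(W\cdot z,z),
\]
which is a function of the training set.

\stm{Theorem 1} {\it For a soft margin, under (H1) and (H2),
$\E|F_\ell-V_\ell|=o(P)$. If $\delta\ge0$ and $(W,U)$ is admissible with cost at most
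$V_\ell+\delta P+o(P)$, then $\limsup\E|\mathcal D_\psi|\le\sqrt{2L\delta}$.}

\stm{Theorem 2} {\it For the hard margin, under (H3), let
$\kappa_*=(P/2V_\infty)^{1/2}$. Then $\kappa-\kappa_*\to0$ in probability. If
$\liminf\kappa_*>0$ and $(W,U)$ is admissible with cost $V_\infty+o(P)$, then
\[
\mathcal D_\psi\to0\qquad\text{and}\qquad\epsilon_g-\Pr(W\cdot z\le0)\to0
\qquad\text{in probability.}
\]}

A pattern added to the training set of a hard margin machine acquires the field
$\max(1,w\cdot z)$, provided the set remains separable. Theorem~2 therefore also
describes the stabilities of the training patterns.

In what follows $C$ and $c$ denote positive constants independent of $P$. We write
$\|\cdot\|$ for the Frobenius norm and $\mathcal W$ for the quadratic Wasserstein
distance, and $g$ is a standard normal variable independent of $z$. For a fixed vector
$v$ and matrix $M$, and for a random scalar $f$ and vector $r$, (H1) and the
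Cauchy--Schwarz inequality give
\begin{equation}
P\E(v\cdot z)^2\le L|v|^2,\quad P\E|Mz|^2\le L\|M\|^2,\quad
|P\E fz|^2\le LP\E f^2,\quad \|P\E zr^T\|^2\le LP\E|r|^2 .
\label{basic}
\end{equation}

We begin with the stationarity equations of (\ref{var}). Their order parameters are
three functions of the pattern: a mean $\mu(z)$, a width $\sigma(z)\ge0$ and a
susceptibility $\gamma(z)\ge0$. Let $\eta(h,z)$ solve
$-\eta\in\partial\ell(h+\gamma\eta)$. For the hard margin, $\eta=(1-h)_+/\gamma$. We
evaluate it at $h=\mu+\sigma g$ and put $\theta(z)=-\E_g\,\partial_h\eta$ and
\begin{equation}
m=P\E[\eta z],\qquad \chi=\big(I+P\E[\theta zz^T]\big)^{-1},\qquad
\Gamma=\chi\,P\E[\eta^2zz^T]\,\chi .
\label{matrices}
\end{equation}
The equations require that, in mean square,
\begin{equation}
\mu-m\cdot z\to0,\qquad \sigma-(z^T\Gamma z)^{1/2}\to0,\qquad
\eta\,(\gamma-z^T\chi z)\to0 .
\label{self}
\end{equation}
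The matrices $\Gamma$ and $\chi$ take the place of the order parameters $v_i$ and
$c_i$ of Ref.~\cite{BG}. Any solution of these equations is a global optimum, in the
following sense.

\stm{Proposition 3} {\it Consider a soft margin under (H1), or the hard margin under
(H3). Suppose that $\eta$ is non-increasing and $C$-Lipschitz in $h$, that
$\E\eta^2(1+|z|^2)\le C$, and that (\ref{self}) holds. Let $W_*\sim N(m,\Gamma)$. Then
\begin{equation}
V_\ell=\tfrac12\E|W_*|^2+P\E\,\ell(h+\gamma\eta)+o(P).
\label{value}
\end{equation}
Every admissible pair of cost $O(P)$ has cost at least
$V_\ell+\frac12\mathcal W(W,W_*)^2-o(P)$.}

\prf{} Let $(W,U)$ be such a pair, with $W\sim N(m',\Gamma')$. Write
$W\cdot z=m'\cdot z+\sigma'g$, where $\sigma'=(z^T\Gamma'z)^{1/2}$, and use this $g$ to
define $h$ and $\eta$. Put $U_*=\eta\chi z$ and $X=P\E UU_*^T$. Since
$P\E U_*U_*^T=\Gamma$, Eq.~(\ref{adm}) shows that
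$\left(\begin{smallmatrix}\Gamma'&X\\X^T&\Gamma\end{smallmatrix}\right)\succeq0$.
Hence $z^TXz\le\sigma'(z^T\Gamma z)^{1/2}$. This block matrix is also the covariance
of a coupling of $W$ and $W_*$, so
\begin{equation}
2(m\cdot m'+\tr X)\le\E|W|^2+\E|W_*|^2-\mathcal W(W,W_*)^2 .
\label{coupling}
\end{equation}
Integration by parts gives $\E_g\,\eta g=-\theta\sigma$, and $\eta z=\chi^{-1}U_*$. As
$0\le\theta\le C$, we get from (\ref{self})
\begin{equation}
P\E[\eta\,(W+U)\cdot z]=m\cdot m'+\tr X+P\E[\theta\,(z^TXz-\sigma\sigma')]
\le m\cdot m'+\tr X+o(P).
\label{key}
\end{equation}

The pair $(W_*,U_*)$, with $g$ obtained from $W_*\cdot z$, is admissible. By
(\ref{self}) its field $(W_*+U_*)\cdot z$ differs from $t_*=h+\gamma\eta$ by $o(1)$ in
mean square. For this pair the identity in (\ref{key}) gives
$P\E\eta t_*=\E|W_*|^2+o(P)$. We insert this, (\ref{key}) and (\ref{coupling}) into the
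convexity inequality $\ell(t)\ge\ell(t_*)-\eta(t-t_*)$ with $t=(W+U)\cdot z$. It
follows that the cost of $(W,U)$ is at least the right-hand side of (\ref{value}) plus
$\frac12\mathcal W(W,W_*)^2$. For a soft margin, $(W_*,U_*)$ attains that right-hand
side. For the hard margin it does so after the correction of Lemma~7 below, whose proof
is independent of this one.\eop

To prove Theorem~1 we show that the trained machine itself supplies a solution of
(\ref{self}). We use leave-one-out expansions as in Ref.~\cite{EK}, and Stein's method,
which was applied to the local fields of spin glasses in Ref.~\cite{Chatterjee}. We
first consider the {\it regular case}, in which
\[
|z|\le C,\qquad \varepsilon:=\sup_{|v|=1}P\E(v\cdot z)^4\to0,\qquad
0<\ell''\le C,\qquad|\ell'''|+|\ell''''|\le C\ell''.
\]
While we treat this case, $w$ is the minimizer for a set $S$ of $P-1$ patterns, $z$ is
the $P$th pattern, and $z_0$ is an independent test pattern. Averages over $S$ alone
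and over $z_0$ alone are written $\E_S$ and $\E_0$. For a symmetric function $Y$ of the
training set, $Y^+$ is its value after $z$ is added and $\Delta Y=Y^+-Y$. The
Efron--Stein inequality~\cite{BLM} bounds the variance of $Y^+$ by $P\E|\Delta Y|^2$.
Therefore
\begin{equation}
\E|Y-\E Y|^2\le4P\,\E|\Delta Y|^2
\label{ES}
\end{equation}
for scalars, vectors and matrices. A random quantity is written $o(1)$ if its norm
tends to zero in mean square. Note that $|w|^2\le2P\ell(0)$. We set
\[
d_j=\ell''(w\cdot z_j),\quad c_j=\frac{\ell'''(w\cdot z_j)}{d_j},\quad
H=I+\sum_{j<P}d_jz_jz_j^T,\quad G=H^{-1},\quad \bar G=\E G,
\]
and $a=-\ell'(w^+\cdot z)$, $d=\ell''(w^+\cdot z)$, $\vartheta=d/(1+d\,z^TGz)$.

\stm{Lemma 4} {\it We have $|\Delta w|\le C$, $\ \Delta w=aGz+o(1)$,
$\ d\,G^+z=\vartheta Gz+o(1)$, and
\begin{equation}
\Delta G=-\vartheta\,Gzz^TG-a\sum_jc_jd_j\,(z_j^TGz)\,Gz_jz_j^TG+o(1).
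\label{DG}
\end{equation}}

\prf{} The cost function of $S$ is $1$-strongly convex, and its gradient is $0$ at $w$
and $az$ at $w^+$. Hence $|\Delta w|\le C$. Since $|\ell'''|\le C\ell''$, its Hessian
lies between $cH$ and $CH$ within a bounded distance of $w$. In particular
$|H^{1/2}\Delta w|\le C$. The vectors $u_j=d_j^{1/2}G^{1/2}z_j$ satisfy
$\sum u_ju_j^T\preceq I$. For all numbers $e_j$ this gives
\begin{equation}
\Big|\sum e_ju_j\Big|^2\le\sum e_j^2,\qquad
\Big\|\sum e_ju_ju_j^T\Big\|^2\le\sum e_j^2|u_j|^2\le C\sum d_je_j^2 .
\label{frame}
\end{equation}

Put $x_j=z_j\cdot\Delta w$ and $y_j=a\,z_j^TGz$. As $z$ is independent of $S$, we have
$\E\sum y_j^4\le C\varepsilon$. The gradient at $w+aGz$ is
$az+\sum O(d_jy_j^2)z_j$. The lower bound on the Hessian and (\ref{frame}) give
\begin{equation}
|\Delta w-aGz|^2+\sum d_j(x_j-y_j)^2=|H^{1/2}(\Delta w-aGz)|^2\le C\sum y_j^4 .
\label{newton}
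\end{equation}
Thus $\Delta w=aGz+o(1)$ and $\max|x_j|=o(1)$.

Next let $T=\sum(\Delta d_j/d_j)u_ju_j^T$. The inverse Hessian of $S$ at $w^+$ is
$G_1=G^{1/2}(I+T)^{-1}G^{1/2}$, and $I+T\succeq cI$. Since
$|\Delta d_j/d_j|\le C|x_j|$, we have $\|T\|\le C$ and $\|T\|_{\rm op}=o(1)$. It
follows that $G_1z=Gz+o(1)$ and $(I+T)^{-1}=I-T+o(1)$. Moreover
$\Delta d_j/d_j=c_jy_j+O(|x_j-y_j|+y_j^2)$, so (\ref{frame}) and (\ref{newton}) give
$T=\sum c_jy_ju_ju_j^T+o(1)$. The remaining claims follow from
$G^+=G_1-d\,G_1zz^TG_1/(1+d\,z^TG_1z)$.\eop

For a function $f(h,z_0)$, a prime denotes the derivative in $h$. Evaluating $f$ at
$h=w\cdot z_0$, we put
\[
b_f=P\E_0[fz_0],\qquad M_f=P\E_0[fz_0z_0^T].
\]
If $f$ is bounded then $\|M_f\|_{\rm op}\le C$.

\stm{Lemma 5} {\it (i) For every bounded vector function $v=v(z_0)$,
$\ v^T(G-\bar G)z_0=o(1)$. (ii) If $f'$ and $f''$ are bounded, then
\[
\operatorname{Var}\E_0f\to0,\qquad\E\|M_f-\E M_f\|^2=o(P),\qquad
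\Delta b_f=aM_{f'}Gz+o(1).
\]
These estimates depend on $v$ and $f$ only through the bounds.}

\prf{} (i) By (\ref{ES}) it is enough to show that $P\E(v^T\Delta Gz_0)^2\to0$. For the
remainder in (\ref{DG}), we bound $|v|$ and average over $z_0$ with (\ref{basic}). For
the other two terms we average over $z$ first. The rank-one term contributes at most
$C\varepsilon$. The sum over $j$ contributes at most $C\E|q|^2$, where
$q=\sum c_jd_j(z_j^TGv)(z_j^TGz_0)Gz_j$. By (\ref{frame}),
\[
|q|^2\le C\sum d_j(z_j^TGv)^2(z_j^TGz_0)^2\le C\max_j(z_j^TGz_0)^2,
\]
and the mean of the last expression is at most $C\sqrt\varepsilon$.

(ii) Taylor's formula gives $\Delta f=af'\,z_0^TGz+r$, with
$P\E_0r^2\le C|\Delta w-aGz|^2+C\varepsilon$. By (\ref{basic}), the contribution of $r$
to each of $\sqrt P\,\Delta\E_0f$, $\Delta b_f$ and $\Delta M_f$ is $o(1)$. This proves
the formula for $\Delta b_f$. We average the other two main terms over $z$. That of
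$\sqrt P\,\Delta\E_0f$ has mean square at most $C|\E_0f'z_0|^2\le C/P$. That of
$\Delta M_f$ has mean square at most
\[
\frac CP\,\big\|P\E_0[f'z_0^{\otimes3}]\big\|^2\le CP\,\E|z_0\cdot z|^3
\le C\sqrt\varepsilon .
\]
We conclude with (\ref{ES}).\eop

We now choose $\gamma(z)=z^T\bar Gz$ and define $\eta(h,z)$ accordingly. This function
and its first three derivatives are bounded, and
$\eta'=-\ell''/(1+\gamma\ell'')$ with $\ell''$ taken at $h+\gamma\eta$. Lemmas~4 and~5
give $w^+\cdot z=w\cdot z+a\gamma+o(1)$, and so
\begin{equation}
a=\eta(w\cdot z,z)+o(1),\qquad \vartheta=-\eta'(w\cdot z,z)+o(1).
\label{react}
\end{equation}
The machine's own versions of (\ref{matrices}) are
\[
\hat m=\E w,\qquad\hat\Theta=-\E M_{\eta'}\succeq0,\qquad\hat\Omega=\E M_{\eta^2},
\qquad\hat\chi=(I+\hat\Theta)^{-1},\qquad\hat\Gamma=\hat\chi\hat\Omega\hat\chi .
\]
All these matrices have bounded operator norm.

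\stm{Lemma 6} {\it We have $\|\bar G-\hat\chi\|^2=o(P)$ and
$\E|b_\eta-\hat m+\hat\Theta(w-\hat m)|^2=o(P)$.}

\prf{} Averaging $H^+G^+=I$ over the exchangeable patterns gives
$I=\E G^++P\E[z\,(dG^+z)^T]$. Here $dG^+z=-\eta'Gz+o(1)$ and $\|\E G^+-\bar G\|\le C$.
Write $\E_S[\eta'Gz]=\E_S[\eta']\bar Gz+r(z)$. The function $r$ is bounded, and
$\E|r|^2=\E[\eta'\,r^T(G-\bar G)z]$ tends to zero by Lemma~5(i). Now (\ref{basic})
gives $\|I-(I+\hat\Theta)\bar G\|^2=o(P)$, which implies the first claim.

By Lemma~5(ii) and (\ref{basic}),
$\Delta(b_\eta+\hat\Theta w)=a(M_{\eta'}-\E M_{\eta'})Gz+o(1)=o(1)$. So the variance of
$b_\eta+\hat\Theta w$ is $o(P)$. To find its mean, we average the equation
$w^+=-\sum_{j\le P}\ell'(w^+\cdot z_j)z_j$. With (\ref{react}) and (\ref{basic}) this
gives $\hat m=P\E[az]+O(1)=\E b_\eta+o(\sqrt P)$.\eop

\prf[Proof of Theorem 1 in the regular case] Let $\Psi$ be a symmetric vector function
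of the training set, with $|\Psi|^2\le CP$ and $|\Delta\Psi|\le C$. The same equation
for $w^+$ gives
\[
\E[w^+\cdot\Psi^+]=P\E[a\,z\cdot\Psi]+P\E[a\,z\cdot\Delta\Psi].
\]
The left-hand side is $\E[w\cdot\Psi]+o(P)$. The first term on the right is
$\E[b_\eta\cdot\Psi]+o(P)$, by (\ref{react}) and (\ref{basic}). We apply Lemma~6 and
replace $\Psi$ by $\hat\chi\Psi$ to obtain
\begin{equation}
\E[(w-\hat m)\cdot\Psi]=P\E[\eta\;z^T\hat\chi\,\Delta\Psi]+o(P).
\label{stein}
\end{equation}
Lemmas~5(i) and~6 allow us to replace $v^TGz$ by $v^T\hat\chi z$ for any bounded
$v(z)$. The choice $\Psi=w$ therefore yields
\begin{equation}
\E|w-\hat m|^2=P\E[\eta^2|\hat\chi z|^2]+o(P)=\tr\hat\Gamma+o(P).
\label{norm}
\end{equation}

Next take $\Psi=b_f$ with $f,f',f''$ bounded. By Lemma~5(ii), the right-hand side of
(\ref{stein}) is
\[
P\E[\eta^2z^T\hat\chi M_{f'}Gz]+o(P)=P\E[f'\;z_0^TGM_{\eta^2}\hat\chi z_0]+o(P).
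\]
We replace $M_{\eta^2}$ by $\hat\Omega$, using Lemma~5(ii) and (\ref{basic}), and then
$G$ by $\hat\chi$. Set $\mu=\hat m\cdot z_0$ and $\sigma^2=z_0^T\hat\Gamma z_0$. After
division by $P$, Eq.~(\ref{stein}) becomes
\[
\E\big[(w\cdot z_0-\mu)f-\sigma^2f'\big]\to0 .
\]
Let $\varphi(t)$ be the characteristic function of $w\cdot z_0-\mu$ given $z_0$. We
choose for $f$ the function $e^{it(h-\mu)}$ times a phase that depends on $z_0$. This
gives $\E_0|\varphi'(t)+t\sigma^2\varphi(t)|\to0$, uniformly for bounded $t$.
Integrating in $t$, we find that
$\E_0\sup_{|t|\le t_0}|\varphi(t)-e^{-\sigma^2t^2/2}|\to0$ for every $t_0$. Now
$\sigma\le C$ and $\E(w\cdot z_0-\mu)^2\le C$. L\'evy's continuity theorem and a
truncation then give
\begin{equation}
\E_0\big|\E_S\,\psi(w\cdot z_0,z_0)-\E_g\,\psi(\mu+\sigma g,z_0)\big|\to0,
\label{clt}
\end{equation}
uniformly over $1$-Lipschitz $\psi$.

Form $m,\chi,\Gamma$ from these $\mu,\sigma,\gamma$ by (\ref{matrices}). We apply
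(\ref{clt}) to the bounded Lipschitz functions $\eta$, $\eta'$ and $\eta^2$. With
(\ref{basic}), it shows that $|m-\hat m|^2$, $\|\chi-\hat\chi\|^2$ and
$\|\Gamma-\hat\Gamma\|^2$ are $o(P)$, and that
$\tr\Gamma=P\E\eta^2|\chi z|^2=\tr\hat\Gamma+o(P)$. So (\ref{self}) holds and
Proposition~3 applies. By (\ref{react}), (\ref{norm}), (\ref{clt}) and (\ref{value}),
\[
\E F_\ell=\tfrac12\E|w^+|^2+P\E\,\ell(w^+\cdot z)=V_\ell+o(P).
\]
Adding $z$ raises the minimum by an amount between $0$ and $\ell(w\cdot z)$. Hence
$\operatorname{Var}F_\ell\le CP$ by the Efron--Stein inequality.

Finally, (\ref{clt}) and Lemma~5(ii), applied to a smoothed $\psi$, show that
$\E|\mathcal D_\psi|\to0$ when $W=W_*$. For the pair of the theorem, Proposition~3 gives
$\mathcal W(W,W_*)^2\le2\delta P+o(P)$. By (\ref{basic}), passing from $W_*$ to $W$
changes $\mathcal D_\psi$ by at most $\sqrt{2L\delta}+o(1)$.\eop

From here on, $w$ again denotes the minimizer for all $P$ patterns.

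\prf[Proof of Theorem 1 in general] We may assume that $\ell$ is not constant. Fix
$s>0$. As long as there is a set $\{|v\cdot z|>s\}$, with $|v|=1$, whose unmarked part
has probability above $s/P$, we mark that set. The process stops within $P/s$ steps, so
by (H2) the marked region has vanishing probability. This remains true if $s\to0$
slowly enough. Now fix $\zeta>0$ and also mark $\{|z|^2>L/\zeta^2\}$, which has
probability at most $\zeta^2$. Let $\tilde z$ equal $0$ on the marked region and $z$
elsewhere. Then
\[
P\E(v\cdot\tilde z)^4\le Ls^2+sL^2/\zeta^4\to0 .
\]
Let $\tilde\ell$ be the convolution of $\ell$ with the logistic density of width
$\zeta$. The first two derivatives of this density are bounded by multiples of the
density itself. Hence $(\tilde z,\tilde\ell)$ is regular. We use tildes for the
quantities of this regular problem. The constants below do not depend on $\zeta$.

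Since $\ell\ge0$ and $|\tilde\ell-\ell|\le C\zeta$, we have
$\tilde F\le F+C\zeta P+Cn$ everywhere, where $n$ counts the marked training patterns.
Conversely, $\tilde w$ does not depend on the values of the marked patterns, and
$|\tilde w|^2\le CP$. So (\ref{basic}) and the Cauchy--Schwarz inequality give
$\E F(\tilde w)\le\E\tilde F(\tilde w)+C\zeta P$ for large $P$. It follows that
$\E|F_\ell-\min\tilde F|\le C\zeta P$ and, by strong convexity, that
$\E|w-\tilde w|^2\le C\zeta P$. The same two comparisons apply to (\ref{var}), where in
the second one we set $U=0$ on the marked region. Thus $|V_\ell-\tilde V|\le C\zeta P$,
and the pair of the theorem is within $(\delta+C\zeta)P$ of the optimum of the regular
problem. The marked region contributes at most $C\zeta$ to $\mathcal D_\psi$. We apply
the regular case and let $\zeta\to0$.\eop

We turn to the hard margin, and assume (H3). A large hinge penalty leaves small
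violations of the constraints. They have to be removed at small cost, both in the
variational problem and in the training set. Gaussian vectors satisfy
$\E|W|^p\le C(\E|W|^2)^{p/2}$, so
\begin{equation}
\E|W\cdot z|^p\le C\,(\E|W|^2/P)^{p/2}.
\label{pmom}
\end{equation}

\stm{Lemma 7} {\it For all $M,\delta>0$ there is $\delta_0>0$, independent of $P$, with
the following property. If $(W,U)$ is admissible, $\E|W|^2\le MP$ and
$\E(1-(W+U)\cdot z)_+^2\le\delta_0^2$, then $V_\infty\le\frac12\E|W|^2+\delta P$.}

\prf{} Fix a small $s>0$, and $q\in(0,1)$ with $q^{p/2-2}\,2^{p-2}\le1$. Such a $q$
exists because $p>4$. Let $\delta_i=\delta_0q^i$. Starting from $(W,U)$, we construct
admissible pairs $(W_i,U_i)$ such that
\[
R_i=\big(1-s+s2^{-i}-(W_i+U_i)\cdot z\big)_+\quad\text{satisfies}\quad
\E R_i^2\le\delta_i^2 .
\]
Put $Y=R_iz/|z|^2$ and $U_{i+1}=U_i+Y$. Let $W_{i+1}=W_i+Z$, where $Z$ is an
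independent centered Gaussian vector with covariance
\[
\delta_i\operatorname{Cov}W_i+(1+1/\delta_i)\,P\E YY^T .
\]
The new pair is admissible. Since $|z|^2\ge1/L$, we have $\E|Z|^2\le C\delta_iP$ as long
as $\E|W_i|^2\le(M+1)P$, and this bound persists if $\delta_0$ is small. Moreover
$R_{i+1}\le(|Z\cdot z|-s2^{-i-1})_+$. By (\ref{pmom}),
\[
\E R_{i+1}^2\le C\delta_i^{p/2}(2^{i+1}/s)^{p-2}\le\delta_{i+1}^2
\]
for small $\delta_0$. The pairs converge in mean square. Their limit is admissible, its
field is at least $1-s$, and $\E|W|^2$ has grown by at most $C\delta_0P$. It remains to
divide both vectors by $1-s$.\eop

The next lemma is a restricted isometry estimate of the kind proved by Gu\'edon
{\it et al.}~\cite{GLPT}. We give a short version of their argument. Put
$\hat z=z/|z|$.

\stm{Lemma 8} {\it There is $\beta>0$ such that, for every small $\rho>0$, the
following holds with probability at least $1-C\rho^\beta-o(1)$. Every unit vector
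$x\in\R^P$ with at most $\rho P$ non-zero entries satisfies
$\frac12\le|\sum x_j\hat z_j|^2\le\frac32$.}

\prf{} Let $Q$ and $A$ be the maxima over these $x$ of
$|\sum_{i\ne j}x_ix_j\,\hat z_i\cdot\hat z_j|$ and $|\sum x_j\hat z_j|$. Then
$1\le A^2\le1+Q$. Primes refer to an independent training set. Let $Q(s,t)$ be the
maximum of $\sum x_iy_j\,\hat z_i\cdot\hat z_j'$ over $|x|,|y|\le1$ with at most $s$ and
$t$ non-zero entries. Splitting the indices at random into two groups shows that
$\E Q\le4\E Q(\rho P,\rho P)$.

Since $p>4$, we can choose $\beta>0$ with $(1-\beta)(p/2-p\beta-1)\ge1+3\beta$. For
$s\le\rho P$ put $r=s/P$ and $s'=\lceil(1-\beta)s\rceil$. On each support of size $s$
take an $r^\beta$-net of the unit sphere. These nets have at most $(Cr^{-1-\beta})^s$
points in all. For a point $x$ of a net, let $u=\sum x_i\hat z_i$. By (H3), each
$|u\cdot\hat z_j'|$ exceeds $|u|r^\beta/\sqrt s$ with probability at most
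$Cr^{p/2-p\beta}$. The probability that this occurs for more than $s'$ indices $j$, for
some $x$ in the nets, is at most
\[
(Cr^{-1-\beta})^s\,(Cr^{p/2-p\beta-1})^{s'}\le r^{\beta s}\le P^{-3}.
\]
Here $\rho$ is small, $P$ is large and $s\ge s_0$, a large constant.

Outside these events we move $x$ to the net and drop the coordinates of $y$ at which
the threshold is not exceeded. This gives $Q(s,s)\le Q(s,s')+2r^\beta AA'$. Exchanging
the two training sets, we also get $Q(s,s')\le Q(s',s')+2r^\beta AA'$. We iterate down
to $s_0$. With probability at least $1-2P^{-2}$,
\[
Q(\rho P,\rho P)\le s_0\max_{i,j}|\hat z_i\cdot\hat z_j'|+C\rho^\beta AA' .
\]
The left-hand side never exceeds $P$, and the maximum has mean at most
$(CP^{2-p/2})^{1/p}\to0$. Hence $\E Q\le C\rho^\beta(1+\E Q)+o(1)$, and Markov's
inequality ends the proof.\eop

We shall use Lemma~8 in the following form. For numbers $a_j\ge0$, put $x_j=a_j|z_j|$.
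Cut $x$ into blocks of $\lfloor\rho P\rfloor$ entries, in decreasing order. The norms of
all blocks after the first add up to at most $C(\rho P)^{-1/2}\sum x_j$. The lemma then
gives
\[
|x|\le C\Big|\sum a_jz_j\Big|+C(\rho P)^{-1/2}\sum x_j .
\]
For fixed $T$, with probability tending to one, at most $CP/T^2$ patterns have
$|z_j|>T$. In that case $\sum x_j\le T\sum a_j+C|x|\sqrt P/T$. We take $T$ large and
absorb the last term. With the probability given in the lemma, for all $a_j\ge0$,
\begin{equation}
c_\rho\Big|\sum a_jz_j\Big|\le\Big(\sum a_j^2|z_j|^2\Big)^{1/2}
\le C_\rho\Big(\Big|\sum a_jz_j\Big|+P^{-1/2}\sum a_j\Big).
\label{dual}
\end{equation}

\prf[Proof of Theorem 2] Fix $M$ and $\delta$. We choose $\rho$ small and then $B$ large,
and write $F_B,V_B,w_B$ for the hinge $B(1-t)_+$. Clearly $F_B\le F_\infty$ and
$V_B\le V_\infty$. For those $P$ with $V_B>MP$, Theorem~1 shows that $\kappa$ and
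$\kappa_*$ are both at most $(2M)^{-1/2}+o(1)$ in probability. Suppose now that
$V_B\le MP$.

Take a nearly optimal pair for $V_B$ and let $R=(1-(W+U)\cdot z)_+$. Setting $U=0$ where
$U\cdot z<0$, we may assume that $R\le1+|W\cdot z|$. Then $\E R\le C/B$ and
$\E R^4\le C$, with $C$ independent of $B$. H\"older's inequality gives
$\E R^2\le CB^{-2/3}$. By Lemma~7, $V_\infty\le V_B+\delta P$ for large $B$.

The violations $R_j=(1-w_B\cdot z_j)_+$ obey the same bounds for large $P$. Indeed
$\sum R_j\le F_B/B$. Also, adding a pattern cannot raise its own loss, so
$R_j\le1+|w_{-j}\cdot z_j|$, where $w_{-j}$ is trained without $z_j$. Finally
$|w_{-j}|^2\le2F_B\le2BP$, and $F_B\le(M+1)P$ with probability tending to one. Thus
$\E R_j^2\le CB^{-2/3}$. For all $a_j\ge0$ we have
\[
\sum a_j\le|w_B|\,\Big|\sum a_jz_j\Big|+\sum a_jR_j .
\]
Given $s>0$, we use (\ref{dual}) and take $B$ large. With probability at least
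$1-\delta$, the last sum is then at most $s\sqrt P\,|\sum a_jz_j|+s\sum a_j$. So the
convex hull of the patterns lies at distance at least $(1-s)/(|w_B|+s\sqrt P)$ from the
origin. This distance is $1/|w|$ for the hard margin weights $w$. For small $s$ we
conclude that $F_\infty\le F_B+\delta P$.

With Theorem~1, this proves $|F_\infty-V_\infty|\le2\delta P$ with probability at least
$1-\delta-o(1)$. We also have $V_\infty\ge cP$, because any feasible pair satisfies
$1\le\E(W+U)\cdot z\le C(\E|W|^2/P)^{1/2}$. As $M$ and $\delta$ are arbitrary,
$\kappa-\kappa_*\to0$.

If $\liminf\kappa_*>0$, then $V_B\le MP$ holds for a fixed $M$ and all large $P$. Strong
convexity gives $|w-w_B|^2\le2(F_\infty-F_B)$. The pair of the theorem has hinge cost at
most $V_B+\delta P+o(P)$. So Theorem~1 yields $\mathcal D_\psi\to0$ on letting
$\delta\to0$.

To obtain $\epsilon_g$ it remains to show that $W\cdot z$ puts little mass near zero.
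Let $W\sim N(m,\Gamma)$ and $0<s<1$. Let $\mathcal A$ be the event
$\{z^T\Gamma z\le s,\ m\cdot z\le\frac12\}$ and put $\Sigma=\E[zz^T;\mathcal A]$. On
$\mathcal A$ we have $\E[U\cdot z\,|\,z]\ge\frac12$. By the Cauchy--Schwarz inequality
and (\ref{adm}),
\[
\tfrac14\Pr(\mathcal A)^2\le\E[U^T\Sigma U]\;\E[z^T\Sigma^{-1}z;\mathcal A]
\le\frac{\tr\Gamma\Sigma}{P}\,D\le Ls\Pr(\mathcal A),
\]
where $\Sigma$ is inverted on its range. Hence
$\Pr(|W\cdot z|\le t)\le4Ls+Ct/\sqrt s$ for $t\le\frac14$, uniformly in $P$.\eop

We now solve the variational problem in two situations, a linearly separable task and a
random teacher:
\begin{itemize}
\item[(a)] The first feature $\Phi_1$ is standard normal and
$\tau=\operatorname{sign}\Phi_1$. With $y=|\Phi_1|$, we assume
$\E[\tau\Phi\,|\,y]=y\,e_1$.
\item[(b)] The class $\tau$ is a fair sign independent of $\xi$. We put $y=0$.
\end{itemize}

\stm{Corollary 9} {\it Assume (H3) and $P/D\to\tilde\alpha\in(0,\infty)$. Suppose that
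$|\Phi|^2/D\to1$ in probability and $\E\|\E[\Phi\Phi^T|\,y]-I\|^2=o(D)$. In case (a), or
in case (b) with $\tilde\alpha<2$, let $(r,\sigma)$ minimize $r^2+\sigma^2$ subject to
\begin{equation}
\big[\tilde\alpha\,\E(1-ry-\sigma g)_+^2\big]^{1/2}\le\sigma .
\label{scalar}
\end{equation}
Then $\kappa\to(r^2+\sigma^2)^{-1/2}$ and $\epsilon_g\to\Pr(ry+\sigma g\le0)$ in
probability. In case (b) the limiting margin solves Gardner's equation
$\tilde\alpha\,\E(\kappa-g)_+^2=1$.}

\prf{} The constraint is convex and strictly feasible. At the optimum it is active and
$\sigma>0$. With $h=ry+\sigma g$, the Lagrange conditions say that for some constant
$\gamma>0$,
\[
\gamma r=\E[(1-h)_+\,y],\qquad\tilde\alpha\gamma=1-\tilde\alpha\Pr(h<1).
\]
We take $\mu=ry$ and these constants $\sigma,\gamma$. Then (\ref{matrices}) gives
$m=r\sqrt P\,e_1$. It also gives $\chi=\tilde\alpha\gamma I$ and
$\Gamma=\tilde\alpha\sigma^2I$, up to errors $o(\sqrt P)$ in Frobenius norm. We have
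$|z|^2\to1/\tilde\alpha$ and $\E|z|^p\le C$, and $\eta$ has all moments. So
(\ref{self}) follows from (\ref{basic}). We apply Proposition~3 and Theorem~2. In case
(b), $r=0$ and $\kappa\to1/\sigma$.\eop

Within (H3), isotropy and a concentrated norm are thus enough for Gardner's formula,
whatever the dependence between the coordinates.

The machines of Buhot and Gordon have standard Gaussian inputs $\xi\in\R^N$. In suitable
coordinates their features are
$\Phi=\{\xi,\phi(\xi_1)\xi,\dots,\phi(\xi_k)\xi\}$, so $D=(k+1)N$. For
$\phi=\operatorname{sign}$ and $k\ll N$, their replica calculation predicts that the
machine behaves like a perceptron trained on $P/(k+1)$ examples~\cite{BG}. We can prove
this for the margin and the generalization error in that whole range of $k$.

\stm{Corollary 10} {\it Let $\phi=\operatorname{sign}$, $k=o(N)$ and
$P/((k+1)N)\to\tilde\alpha\in(0,\infty)$. Let the teacher be
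$\tau=\operatorname{sign}\xi_N$, a perceptron orthogonal to the gates, or let it be
random with $\tilde\alpha<2$. Then $\kappa$ and $\epsilon_g$ have the limits given in
Corollary~9, in cases (a) and (b) respectively. These do not depend on $k$.}

\prf{} We condition the inputs on $\sum_{k<i<N}\xi_i^2\ge N/2$. This changes the training
set with probability at most $Pe^{-cN}$ and has a negligible effect on moments. Apart
from the identity, $\E\Phi\Phi^T$ has entries $2/\pi$ in two places. They link
$\operatorname{sign}(\xi_i)\xi_l$ with $\operatorname{sign}(\xi_l)\xi_i$, and $|\xi_i|$
with $|\xi_l|$, for distinct $i,l\le k$. So all its eigenvalues are bounded except one.
That one belongs to the coordinate $\sqrt k\,\lambda$, where
$\lambda=k^{-1}\sum_{i\le k}|\xi_i|$.

Let $\tilde\Phi$ be $\Phi$ with this coordinate replaced by $\lambda$. Each projection of
$\tilde\Phi$ is a multilinear polynomial of degree two in the independent triples
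$(\xi_i,\operatorname{sign}\xi_i,|\xi_i|)$. By hypercontractivity, the $L^6$ norm of such
a polynomial is at most a constant times its $L^2$ norm~\cite{MOO}. So $\tilde\Phi$
satisfies (H3). Its second moments given $y$ differ from the identity, apart from
negligible terms, only in a block of size $(k+1)^2=o(D)$. That block has operator norm
at most $C(1+y^2)$. Sign symmetry gives the condition on $\E[\tau\tilde\Phi\,|\,y]$,
with $\xi_N$ as the first feature. Hence Corollary~9 applies to $\tilde\Phi$. If $k$ is
bounded it applies to $\Phi$ itself, so we may assume that $k\to\infty$.

We express both machines as weights acting on the patterns $z$ built from $\tilde\Phi$.
Write $w=(w',w_\lambda)$, where $w_\lambda$ is the weight of $\lambda$. Under the same
constraints, the machine $\tilde w$ minimizes $|w'|^2+w_\lambda^2$, and the original
machine $w$ minimizes $|w'|^2+w_\lambda^2/k$. Put $v=w-\tilde w$. Adding the two
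first-order optimality inequalities gives
\begin{equation}
|v'|^2\le|\tilde w_\lambda|\,|v_\lambda| .
\label{spike}
\end{equation}
The variable $\tau\lambda$ is orthogonal in $L^2$ to $y$ and to the other coordinates of
$z$. Theorem~2, applied to truncations of $\psi=t\,\tau\lambda$, then shows that
$\tilde w_\lambda=o(\sqrt P)$ in probability.

Write $\tilde w=\sum a_jz_j$, where $a_j\ge0$ vanishes unless $\tilde w\cdot z_j=1$. Then
$\sum a_j=|\tilde w|^2\ge cP$. With probability arbitrarily close to one, (\ref{dual})
gives $\sum a_j^2\le CP$. We also have
$\sum a_j\tau_j\lambda_j=\sqrt P\,\tilde w_\lambda=o(P)$, and $\lambda\to\sqrt{2/\pi}$ in
mean square. So each of the two classes contributes at least $cP$ to
$\sum a_j\lambda_j$. We sum the inequalities $a_j\,v\cdot z_j\ge0$ over the class
$\tau_j=-\operatorname{sign}v_\lambda$ and use (\ref{dual}) again. This gives
$|v_\lambda|\le C|v'|$. With (\ref{spike}) we get $|v|=o(\sqrt P)$, so the two machines
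have the same limiting margin and generalization error.\eop

Two examples show that (H2) and the condition $p>4$ cannot be dropped. In both, the
teacher is random, $P=D$, $\E\Phi\Phi^T=I$ and $|\Phi|^2=D$. The order parameters of
Corollary~9 then solve (\ref{self}) exactly, so $V_B\le V_\infty=O(P)$ uniformly in $B$.
In the first example, $\Phi/\sqrt D$ is a random coordinate vector, which satisfies (H1)
but not (H2). A positive fraction of the examples then form pairs with equal features
and opposite classes. Thus $F_B\ge cBP$, and the conclusion of Theorem~1 fails for large
$B$. In the second, $\Phi$ is a vector of four-wise independent signs drawn from a
sample space of $O(D^2)$ points~\cite{ABI}. It satisfies (H3) with $p=4$. A pair with
equal features and opposite classes now occurs with probability bounded away from zero.
On that event $\kappa=0$, although $\kappa_*$ stays away from zero.

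In conclusion, under (H3) the margin of an SVM follows from the variational
problem~(\ref{var}) for every teacher, and so does the generalization error when the
margin stays away from zero. Gardner's formula and the scaling law of Buhot and Gordon
correspond to solutions in which the width and the susceptibility do not depend on the
pattern. Our conditions exclude diverging eigenvalues of $\E\Phi\Phi^T$, such as those
due to the low-degree part of a polynomial kernel. Corollary~10 handles one such
eigenvalue, and we have not treated the general case.

\end{document}
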